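\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathsf{Q}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Rate-Constrained Quantization of a Gaussian\\ Breaks Symmetry and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-constrained federated learning compresses normalized gradients with one scalar quantizer, designed for a standard Gaussian by minimizing distortion plus $\lambda$ times output entropy. We ask what this quantizer places at the origin: a level (mid-tread) or a boundary (mid-rise). We prove that the answer alternates infinitely often as $\lambda\to0$, with an asymptotic period in $1/\lambda$ determined by the first complex root of $\sinh a=a$. At infinitely many of the transitions, every optimal quantizer is asymmetric. At infinitely many others, the optimal rate jumps. Hence the distortion-rate function of entropy-constrained scalar quantization is not convex for the Gaussian source, and there are infinitely many intervals of target rates that no regularizer reaches. These results follow from an asymptotic formula for the exponentially small dependence of the optimal cost on the position of a boundary.
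\end{abstract}

\noindent\textbf{Index Terms:} Scalar quantization, entropy coding, Gaussian source, Lagrangian design, exponential asymptotics.

\section{Introduction}
Clients in federated learning commonly quantize and entropy-code their gradients before uploading them. The RC-FED scheme of Hamidi and Bereyhi \cite{HB} serves all clients with a single quantizer, obtained in three steps: ($i$) the normalized entries are modeled as standard Gaussian, ($ii$) the constraint on the encoded rate is replaced by a penalty with weight $\lambda$, and ($iii$) the levels and boundaries are updated in turn until they settle.

Without the penalty, the last step has a unique fixed point for each number of levels, so the result is symmetric about the origin. With the penalty, the central cells at high rate have width close to $\sqrt{6\lambda}$, and sliding them sideways hardly changes the objective. This raises a simple question: \emph{where does the optimal quantizer put the origin?} One may expect a level there, or at least a symmetric quantizer. We show that both expectations fail. The answer also shows that step ($ii$) is not an exact reformulation, even for the Gaussian.

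\subsection{Related Work}
For fixed-rate quantization of a Gaussian, and more generally of a log-concave density, the optimum is unique \cite{Fleischer,Trushkin,Kieffer}. Symmetric sources outside this class can have asymmetric optima \cite{AW}. Optimality conditions and algorithms under an entropy constraint are developed in \cite{Berger,FM,CLG}, and existence is proved in \cite{GL02,GLCB}. Exact solutions are known for exponential and Laplacian sources \cite{Sullivan} and for the uniform source \cite{GL00}. In the uniform case the distortion-rate function is not convex, because a whole number of cells has to fit into the support. The Gaussian has no such obstruction.

For the Gaussian, the low-rate behavior is determined in \cite{MN}, and finiteness of the codebook is studied in \cite{GLCB}. At high rate, uniform quantizers are asymptotically optimal \cite{GP,GLL}, and Koch and Vazquez-Vilar \cite{KV} show that asymptotically optimal quantizers must be essentially uniform. These high-rate results are the closest to ours. They do not distinguish between translates of a quantizer, and our formula shows that no expansion in powers of $\lambda$ can select the best position. To our knowledge, neither the symmetry of the Gaussian optimum nor the convexity of its distortion-rate function had been decided.

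Our method borrows an idea from the theory of exponentially small splitting of separatrices \cite{GeLa}: a nearly periodic function is evaluated close to a complex singularity, and its Fourier coefficients are then carried back to the real axis. The function that we study is the analogue of the Peierls--Nabarro potential of an atomic chain \cite{BK}. We use no theorem from these two areas.

\subsection{Contributions}
We work with global optima over all scalar quantizers. ($i$) We show that the least cost with a boundary prescribed near the origin is nearly periodic in that boundary, and we find the asymptotics of its first two harmonics. ($ii$) We deduce that the optimum alternates infinitely often between the mid-tread and mid-rise positions. ($iii$) We prove that at arbitrarily high rates no symmetric quantizer is optimal. ($iv$) We prove that the Gaussian distortion-rate function of scalar quantization leaves its convex envelope on infinitely many intervals.

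\paragraph{Notation}
Logarithms are natural, and $\varphi$ is the standard Gaussian density. The letters $c$ and $C$ denote positive constants that may change between lines. We write $A\asymp B$ if $c|B|\le|A|\le C|B|$, and $\nabla f(t)=f(t+1)-f(t)$.

\section{Preliminaries}
Let $Z\sim\mathcal N(0,1)$. A quantizer $\Q$ partitions $\mathbb R$ into countably many Borel cells, with probabilities $p_l$, and maps each cell to its centroid. We use the ideal codeword lengths $-\log p_l$ and do not limit the number of levels. With $\mathsf{MSE}_\Q=\mathbb E\{(Z-\Q(Z))^2\}$ and $\mathsf R_\Q=-\sum_lp_l\log p_l$, the constrained and regularized designs are
\begin{align}
D(R)&=\min\{\mathsf{MSE}_\Q:\ \mathsf R_\Q\le R\},\label{eq:con}\\
\min_\Q\ \mathcal L_\lambda(\Q),&\qquad \mathcal L_\lambda(\Q)=\mathsf{MSE}_\Q+\lambda\mathsf R_\Q.\label{eq:reg}
\end{align}
A solution of \eqref{eq:reg} is called \emph{$\lambda$-optimal}. We use two known facts, valid for every source with a density and finite variance.
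\begin{itemize}
\item[(F-I)] The minimum in \eqref{eq:con} is attained \cite{GL02}.
\item[(F-II)] For $\lambda>0$, a $\lambda$-optimal quantizer exists. The cells of any such quantizer are intervals up to null sets, and they are finite in number if the source is bounded \cite{GLCB}.
\end{itemize}

\paragraph{Offset}
If the cell containing the origin has endpoints $u_-\le0\le u_+$, the \emph{offset} of $\Q$ is
\[
\theta(\Q)=\frac{\min\{|u_-|,u_+\}}{u_+-u_-}\in[0,1/2].
\]
A symmetric quantizer has offset $0$ (mid-rise) or $1/2$ (mid-tread).

\paragraph{Cost of a Boundary}
Let $V_\lambda(u)$ be the minimum of $\mathcal L_\lambda$ over quantizers in which no cell meets both sides of $u$. It is attained, by (F-II) for the conditional laws on the two half-lines. The function $V_\lambda$ is even, and every boundary of a $\lambda$-optimal quantizer minimizes it.

\section{Boundaries of the Rate-Constrained Quantizer}
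This section rescales the optimality conditions and introduces the constants that appear in the results.

\subsection{Cost of a Cell}
We rescale the source axis by $x=\sqrt\lambda\,u$ and put $\omega(x)=e^{-x^2/(2\lambda)}$. A cell with midpoint $x$ and \emph{width} $\delta$ has endpoints $x_\pm=x\pm\lambda\delta/2$. Let
\[
g(r)=\frac{\omega(x_-+\lambda r)}{\omega(x_-)}=e^{-x_-r-\lambda r^2/2},\qquad m=\int_0^\delta g\,\dif r,\qquad \bar r=\frac1m\int_0^\delta rg\,\dif r .
\]
The contribution of the cell to $\mathcal L_\lambda$ is
\begin{equation}\label{eq:cell}
\frac{\lambda^{3/2}}{\sqrt{2\pi}}E(x_-,x_+)-\lambda\int_{\rm cell}\varphi\log(\sqrt\lambda\,\varphi)\,\dif u,\qquad
E=\omega(x_-)\int_0^\delta g\Big[(r-\bar r)^2+\log\frac gm\Big]\dif r .
\end{equation}
The sum of the second terms does not depend on the partition. Differentiation gives $\lambda\,\partial_{x_+}E=\omega(x_+)F$ and $\lambda\,\partial_{x_-}E=-\omega(x_-)G$, where
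\[
F=(\delta-\bar r)^2+\log\frac{g(\delta)}m-1,\qquad G=\bar r^2-\log m-1 .
\]
Thus a boundary is stationary when $F$ of the cell on its left equals $G$ of the cell on its right. This is the fixed-point condition of the iteration in \cite{HB}. We regard $F$ and $G$ as functions of $(x,\delta,\lambda)$. They are analytic also at $\lambda=0$, and $F(-x,\delta,\lambda)=G(x,\delta,\lambda)$.

\subsection{Slowly Varying Cells}
Let $q(\zeta)=\zeta\coth\zeta-1$. At $\lambda=0$ the weight $g$ is exponential, as in \cite{Sullivan}. Then $\bar r=\delta/2-q(x\delta/2)/x$, and
\begin{equation}\label{eq:FG}
F-G=\frac{2\delta}{x}\Big[q\Big(\frac{x\delta}2\Big)-\frac{x^2}2\Big],\qquad
F_\delta=\frac{2\bar r(\delta-\bar r)-1}{m},\qquad G_\delta=e^{-x\delta}F_\delta .
\end{equation}
So cells of equal width $\delta_0(x)$ are stationary along the curve
\begin{equation}\label{eq:curve}
x^2=2q(\zeta),\qquad \delta_0=2\zeta/x,\qquad\text{on which}\quad F_\delta=\frac{\zeta q'(\zeta)}{m\,q(\zeta)} .
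\end{equation}
Here $\delta_0(0)=\sqrt6$. We write $a=x\delta_0=2\zeta$, and $y_0(x)$ for the common value of $F$ and $G$ on this curve. The number of cells between $0$ and $x$ should be about $\tau/\lambda$, where
\[
\tau=\int_0^x\frac{\dif x}{\delta_0}=\int_0^\zeta\frac{q'(s)}{2s}\,\dif s .
\]

\subsection{The Complex Turning Point}
The recursion for the boundaries degenerates where $F_\delta=0$. By \eqref{eq:curve}, this happens at the nonzero roots of $\sinh2\zeta=2\zeta$, none of which is real. Order the roots $\zeta_1,\zeta_2,\dots$ in the open first quadrant by imaginary part. The first two are \cite{HS}
\begin{equation}\label{eq:roots}
2\zeta_1\approx2.76868+7.49768i,\qquad 2\zeta_2\approx3.35221+13.89996i .
\end{equation}
A star denotes evaluation at $\zeta_*=\zeta_1$, with $\tau_*$ integrated in the right half-plane. We define
\[
S_k=-q_*+2\pi ik\,\tau_*,\qquad\text{so that}\qquad S_1\approx-4.37+2.14i,\quad S_2\approx-7.84+8.00i .
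\]

\section{Offset Analysis}
Our first result describes how the optimal cost depends on the position of a boundary.

\begin{theorem}\label{th:main}
There are nonzero complex constants $\kappa_1,\kappa_2$ and real functions $A_0,A_1,A_2$ of $\lambda$ such that, as $\lambda\to0$ and uniformly in $|t|\le1$,
\begin{equation}\label{eq:main}
V_\lambda\big(t\sqrt{6\lambda}\big)=A_0+A_1\cos2\pi t+A_2\cos4\pi t+o\big(|A_1|+\lambda^3e^{\Re S_2/\lambda}\big),
\end{equation}
where, for $k=1,2$,
\[
A_k=|\kappa_k|\,\lambda^3e^{\Re S_k/\lambda}\Big[\cos\Big(\frac{\Im S_k}\lambda+\arg\kappa_k\Big)+o(1)\Big].
\]
In every $\lambda$-optimal quantizer, the cell containing the origin has length $(1+o(1))\sqrt{6\lambda}$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof1}.
\end{proof}

The first harmonic selects the offset except near its zeros. There, the sign of the second harmonic decides how the optimum passes from one position to the other, and both signs occur.

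\begin{theorem}\label{th:cons}
The following statements hold for the standard Gaussian source.
\begin{itemize}
\item[(i)] Fix $c\in(0,1)$. As $\lambda\to0$ subject to $\cos(\Im S_1/\lambda+\arg\kappa_1)\ge c$, the offset of every $\lambda$-optimal quantizer tends to $1/2$. If this cosine is instead at most $-c$, the offset tends to $0$.
\item[(ii)] Along some sequence $\lambda\to0$, the offset of every $\lambda$-optimal quantizer tends to $1/4$. Hence there are arbitrarily large $R$ for which no solution of \eqref{eq:con} is symmetric.
\item[(iii)] Along another sequence $\lambda\to0$, the optimal rate jumps over an interval of length $\asymp\lambda e^{\Re S_1/\lambda}$. These intervals tend to infinity, and on each of them $D$ lies strictly above its convex envelope. No solution of \eqref{eq:reg}, for any regularizer, has its rate in one of them.
\end{itemize}
\end{theorem}
\begin{proof}
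See Section \ref{sec:proof2}.
\end{proof}

Part ($iii$) also applies to the design in \cite{HB}, which allows $2^b$ levels. Merging the outer cells of a quantizer lowers its rate, so the $2^b$-level distortion-rate function converges pointwise to $D$. Each strict failure of convexity therefore persists for all large $b$.

\section{Numerical Results}
Table \ref{tab} compares the costs of the symmetric mid-rise and mid-tread stationary quantizers at moderate rates. The entries were evaluated from normal tables at approximate fixed points, with a Newton correction where needed. They are not certified, and the proofs do not use them. The advantage of the mid-tread quantizer can no longer be resolved at $\lambda=0.3$. This suggests a first transition near that value, where the rate is about $1.6$ bits.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\lambda$ & $0.7$ & $0.5$ & $0.4$ & $0.3$\\
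\midrule
Mid-rise & $0.8434$ & $0.68413$ & $0.592046$ & $0.487341$\\
Mid-tread & $0.8311$ & $0.68351$ & $0.592013$ & $0.487341$\\
\bottomrule
\end{tabular}
\caption{Approximate values of $\mathcal L_\lambda$, with the rate in nats.}\label{tab}
\end{table}

\section{Conclusion}
The optimal rate-constrained quantizer of a Gaussian has no limiting position relative to the origin. It alternates between mid-tread and mid-rise, sometimes through asymmetric quantizers and sometimes by a jump that breaks the equivalence of the constrained and regularized designs. The cost differences are exponentially small in $1/\lambda$, so a practical high-rate design may place a central boundary wherever is convenient. Locating the first transition rigorously remains open.

\section{Proof of Theorem 1}\label{sec:proof1}
We construct a holomorphic function that approximates $V_\lambda$ and compute its Fourier coefficients near the turning point. The argument uses six lemmas, which are proved in the subsections below. The first describes the complex domain.

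\begin{lemma}\label{lem:geo}
Let $\Sigma$ be the half-plane $\Re\tau\ge0$, cut along $\tau_*+[0,\infty)$ and $\bar\tau_*+[0,\infty)$. The inverse function $\zeta(\tau)$ continues holomorphically from the real half-line to $\Sigma$, across the imaginary axis, and across either side of each cut. At the tips of the cuts it tends to $\zeta_*$ and $\bar\zeta_*$. It maps the imaginary axis onto $(-i\pi,i\pi)$, and $\Re\zeta>0$ elsewhere, including on the cuts. Moreover,
\begin{equation}\label{eq:proper}
\Re q+2\pi|\Im\tau|\to\infty\qquad\text{as }\tau\to\infty\text{ in }\Sigma .
\end{equation}
Finally, $|2\tau_*-(1.855+1.095i)|<0.02$, $\ 2<\Im S_1<2.2$, and $3<\Im S_2/\Im S_1<4$.
\end{lemma}

Fix $L>10$ such that the left side of \eqref{eq:proper} exceeds $200$ for $|\tau|\ge L/2$. From now on, $|\tau|\le5L$. The expansion
\begin{equation}\label{eq:pf}
\frac{q(\zeta)}\zeta=\sum_{n\ge1}\Big(\frac1{\zeta-in\pi}+\frac1{\zeta+in\pi}\Big)
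\end{equation}
shows that $q/\zeta^2$ has no zero on $\Sigma$. Hence $\delta_0$, $x$, $m=\delta_0(1-e^{-a})/a$, $\log m$ and $y_0$ continue to $\Sigma$, with $\delta_0$ and $m$ nonzero. Since $\dif x/\dif\tau=\delta_0$, we may use $x$ as a local coordinate.

\paragraph{First-order Correction}
Define $\delta_1,y_1,\tau_1$ by
\begin{equation}\label{eq:first}
F_\delta\delta_1+F_\lambda=y_1+\tfrac12\delta_0\,\partial_xy_0,\qquad
G_\delta\delta_1+G_\lambda=y_1-\tfrac12\delta_0\,\partial_xy_0,\qquad
\tau_1=-\int_0^x\frac{\delta_1}{\delta_0^2}\,\dif x,
\end{equation}
with the partial derivatives taken at $(x,\delta_0,0)$. The determinant $(1-e^{-a})F_\delta$ vanishes only at the origin and at the tips. At the origin its zero is simple. The substitution $x\to-x$ exchanges the two equations, so $\delta_1$ and $y_1$ are even and have no pole there.

Near $\tau_*$, put $v=\zeta-\zeta_*$. As $q''=2q/\sinh^2\zeta\ne0$, we have $x-x_*\asymp\tau-\tau_*\asymp v^2$ and $\delta_0-\delta_*\asymp F_\delta\asymp v$, where $\delta_*=\delta_0(x_*)$. Thus $\partial_xy_0=F_x+F_\delta\,\partial_x\delta_0$ is holomorphic in $v$. Eliminating $\delta_1$ with $G_\delta=e^{-a}F_\delta$ shows the same for $y_1$, and then for $v\delta_1$ and $\tau_1$. We set
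\[
Y=y_0+\lambda y_1,\qquad t=\tau/\lambda+\tau_1 .
\]
Near the imaginary axis, $Y$ is even and $t$ is odd.

\paragraph{Domain}
Let $\eps>0$ be small. We allow \emph{complex} $\lambda$ in the window $|1/\lambda-1/\eps|\le1$, and all estimates are uniform in this window as $\eps\to0$. Write $\tau_*/\eps=T+iH$. For a large constant $K\ge10$, let
\[
\Omega=\{-10\le\Re t\le3L/\eps,\ |\Im t|\le2L/\eps\}\setminus\{\Re t>T-K,\ \big||\Im t|-H\big|<K\}.
\]
For $t\in\Omega$, the equation $\tau=\lambda(t-\tau_1(\tau))$ is solved by contraction, with $\tau=\eps t+O(\eps)$. We use $t$ as a coordinate, and primes on functions of $t$ denote $t$-derivatives. The distance $d$ from $\tau$ to the nearer tip satisfies $K\eps/2\le d\le C$. By Lemma \ref{lem:geo} and compactness, on $\Omega$,
\begin{equation}\label{eq:omega}
\Re a\ge c\eps\Re t-C\eps,\qquad \frac{\omega'}\omega=-a+O(\eps^{1/2}),\qquad
|\omega|\le Ce^{2\pi|\Im t|-200/\eps}\ \text{ if }|t|\ge\frac{2L}{3\eps}.
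\end{equation}
For $k\ge0$, put $\Lambda_k=\eps^{3/2}e^{\Re S_k/\eps}=\Lambda_0e^{-2\pi kH}$. At bounded distance from $T\pm iH$, we have $\eps^{3/2}\omega\asymp\Lambda_0$.

\paragraph{Chains}
A complex cell is \emph{regular} if $t(x_+)\in\Omega$ and $|\delta-\delta_0(x_+)|\le c_0d^{1/2}$, for a small constant $c_0$. For such a cell, let
\[
\eta_+=F-Y(x_+),\qquad\eta_-=G-Y(x_-),\qquad \tilde E=E-\frac1\lambda\int_{x_-}^{x_+}\omega Y\,\dif x .
\]
Then $\lambda\,\partial_{x_\pm}\tilde E=\pm\omega(x_\pm)\eta_\pm$. A \emph{chain} $x_0,\dots,x_N$ consists of consecutive regular cells whose values of $\eta$ agree at each common endpoint. We denote the value at $x_n$ by $\eta_n$.

\begin{lemma}\label{lem:chain}
Suppose that the unit neighborhood of $[t,t+N]$ lies in $\Omega$. Let $\Psi$ be holomorphic on the closed disc of radius $1/2$ about $t+N$, with $\Psi'=O(\eps^{3/2}\omega)$. There is exactly one chain that starts at $t$, ends in this disc, and has $\eta_N=-\lambda\,\partial_x\Psi(x_N)/\omega(x_N)$. It satisfies
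\[
\eta_n=O(\eps^{3/2}),\qquad t(x_n)=t+n+O(\eps^{1/2}),
\]
and its steps in $t$ are $1+O(\eps^{3/2})$ where $\Re t\le10$. Let $W_N^\Psi(t)=\sum_{n<N}\tilde E(x_n,x_{n+1})+\Psi(x_N)$, and let $W_N$ be this function for $\Psi=0$. Then $W_N$ is holomorphic in $t$ and $\lambda$, and
\begin{equation}\label{eq:env}
W_N'(t)=O(\eps^{3/2}\omega(t)),\qquad W_N^\Psi(t)-W_N(t)=\Psi(t+N)+O(\eps^2\omega(t+N)).
\end{equation}
\end{lemma}

Put $\rho=W_1$. By uniqueness, $W_{N+1}=W_N^\rho$, so
\begin{equation}\label{eq:inc}
W_{N+1}(t)-W_N(t)=\rho(t+N)+O(\eps^2\omega(t+N)).
\end{equation}
We use the even functions $J_N(t)=W_N(t)+W_N(-t)$ for two lengths, $N_0=\lfloor T-2K\rfloor$ and $N_1=\lfloor L/\eps\rfloor$. The short chains stop before the tips, so $J_{N_0}$ is defined on the whole rectangle $|\Re t|\le5$, $|\Im t|\le L/\eps+1$. The function $J=J_{N_1}$ is defined on the part of this rectangle where $\big||\Im t|-H\big|\ge K+3$. Both are nearly periodic.

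\begin{lemma}\label{lem:per}
Let $N\in\{N_0,N_1\}$ and $-5/2\le\Re t\le3/2$. Suppose that the box $|\Re z|\le2$, $|\Im(z-t)|\le1$ lies in the domain of $J_N$, and let $\mu$ be the maximum of $|J_N'|$ on it. Then
\[
\nabla J_N(t)=\rho(N+t)-\rho(N-1-t)+O\big(\eps^2|\omega(N+t)|+\eps^2|\omega(N-t)|+\eps^{3/2}\mu\big).
\]
\end{lemma}

Let $h_\pm=H\pm2K$. Let $\mathcal H$ be the polygonal path through $N_1-\frac12+ih_+$, $N_0-\frac12+ih_+$, $N_0-\frac12+ih_-$ and $N_1-\frac12+ih_-$, in this order. It goes around the upper tip.

\begin{lemma}\label{lem:rho}
We have $\rho=O(\eps^{3/2}\omega)$ wherever $\rho$ is defined with $T-3K\le\Re t\le2L/\eps$. For $k=1,2$, there are constants $C_k\ne0$ such that
\[
\int_{\mathcal H}\rho\,e^{2\pi ikt}\dif t=\lambda^{3/2}C_ke^{S_k/\lambda}+o(\Lambda_k),\qquad
\int_{\bar{\mathcal H}}\rho\,e^{-2\pi ikt}\dif t=\lambda^{3/2}\bar C_ke^{\bar S_k/\lambda}+o(\Lambda_k).
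\]
\end{lemma}

\begin{lemma}\label{lem:four}
There are holomorphic functions $\alpha_0,\alpha_1,\alpha_2$ of $\lambda$ in the window, real for real $\lambda$, such that for $|\Re t|\le2$ and $|\Im t|\le1$,
\begin{align*}
J(t)&=\alpha_0+2\alpha_1\cos2\pi t+2\alpha_2\cos4\pi t+o(|\alpha_1|+\Lambda_2),\\
\alpha_k&=\lambda^{3/2}\big(C_ke^{S_k/\lambda}+\bar C_ke^{\bar S_k/\lambda}\big)+o(\Lambda_k),\qquad k=1,2 .
\end{align*}
\end{lemma}

The last lemma connects these stationary values to global minima.

\begin{lemma}\label{lem:real}
There is a bounded holomorphic function $v_0$ on the window such that, for real $\lambda$ and $|u|\le\sqrt{6\lambda}$,
\[
V_\lambda(u)=\hat V_\lambda(u)+O(e^{-100/\eps}),\qquad
\hat V_\lambda(u)=v_0(\lambda)+\frac{\lambda^{3/2}}{\sqrt{2\pi}}\,J\big(t(\sqrt\lambda\,u)\big).
\]
The function $V_\lambda$ is continuous in this range. In every $\lambda$-optimal quantizer, the cell containing the origin has length $(1+o(1))\sqrt{6\lambda}$.
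\end{lemma}

Since $\tau$ and $\tau_1$ are odd, $t(\sqrt\lambda\,u)=u/\sqrt{6\lambda}+O(\eps)$ in this range. Theorem \ref{th:main} now follows from Lemmas \ref{lem:four} and \ref{lem:real}, with $A_k=2\lambda^{3/2}\alpha_k/\sqrt{2\pi}$ and $\kappa_k=4C_k/\sqrt{2\pi}$ for $k=1,2$. \qed

\subsection{Proof of Lemma 1}
By conjugation, it suffices to work in the first quadrant. Integrating by parts and using \eqref{eq:pf}, we get
\begin{align}
2\tau&=\frac q\zeta+\sum_{n\ge1}\frac2{n\pi}\arctan\frac\zeta{n\pi}\label{eq:tauA}\\
&=\coth\zeta+\log\frac\zeta\pi+\gamma-\int_\zeta^{\zeta+\infty}\frac{\coth s-1}s\,\dif s,\label{eq:tauB}
\end{align}
where $\gamma$ is Euler's constant. The second form has the same derivative as the first, and their difference tends to zero as $\zeta\to+\infty$. The integral in \eqref{eq:tauB} has modulus at most $-\log(1-e^{-2\Re\zeta})/|\zeta|$, which is below $0.017$ at $\zeta_*$. From \eqref{eq:roots},
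\[
\coth\zeta_*\approx1.0374-0.1225i,\qquad\log(\zeta_*/\pi)\approx0.2406+1.2171i,\qquad q_*\approx0.8953+3.7194i .
\]
These values give the numerical claims, since $\Im S_2/\Im S_1=2+\Im q_*/\Im S_1$.

If $2\zeta_n=\xi+i\upsilon$, then $\upsilon=\cosh\xi\,(1-\xi^2/\sinh^2\xi)^{1/2}$. This expression increases in $\xi$, and so does its ratio to $\xi$ for $\xi\ge2$. For $n\ge2$ we therefore have $2\Re\zeta_n>3.35$ and $\arg\zeta_n>1.334$, and \eqref{eq:tauB} gives
\begin{equation}\label{eq:heights}
2\Im\tau(\zeta_n)>1.334-0.073-0.006>2\Im\tau_* .
\end{equation}

Consider the flow $\dot\zeta=(\dif\tau/\dif\zeta)^{-1}$. It preserves $\Im\tau$ and increases $\Re\tau$ at unit speed. Every term of \eqref{eq:tauA} has nonnegative real part, and $\Re\arctan z\ge\pi/4$ when $|z|\ge1$ and $\Re z\ge0$. Thus $\Re\tau\ge0$, and $\Re\tau\to\infty$ as $\zeta\to\infty$. Also, $|\tau|\to\infty$ at the poles $in\pi$. On both axes,
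\[
\frac{\dif\tau}{\dif\zeta}=\sum_{n\ge1}\frac{2n^2\pi^2}{(\zeta^2+n^2\pi^2)^2}>0 .
\]
Hence the real axis is a flow line, the flow enters the quadrant transversally through the imaginary axis, and $\tau$ maps $I=[0,i\pi)$ bijectively onto $i[0,\infty)$. Unless it meets some $\zeta_n$, a flow line continues forever in forward time and reaches the imaginary axis in backward time. On $\Im\zeta=3\pi/2$ with $\Re\zeta>0$, we have $2\,\dif\tau/\dif\zeta=\tanh(\Re\zeta)/\zeta+\cosh^{-2}(\Re\zeta)$. This has negative imaginary part, so the flow crosses that line only upward.

Let $h_*=\Im\tau_*<\pi/4$. We follow two continuous families of lines $\Im\tau=h$ backward.

For $0\le h\le h_*$, inverting \eqref{eq:tauB} at large $\Re\tau$ gives a line that tends to infinity with $\arg\zeta\to2h$. If $h<h_*$, it meets no $\zeta_n$, by \eqref{eq:heights}. The interval between poles on which it starts is locally constant in $h$, by transversality. For $h=0$ this interval is $I$, so all these lines start on $I$.

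Near $i\pi$, we have $\tau=\frac12(\zeta-i\pi)^{-1}+O(|\log(\zeta-i\pi)|)$, and this relation can be inverted for all large $\tau$ in the first quadrant. For every $h\ge h_*$ we obtain a line tending to $i\pi$, which starts on $I$ if $h$ is large. These lines stay below $\Im\zeta=3\pi/2$, where $\zeta_*$ is the only critical point. As before, all those with $h>h_*$ start on $I$.

The line that starts on $I$ with $h=h_*$ must meet $\zeta_*$. Otherwise it would, at all times, be the limit of both families, which are eventually far apart. The two members of the families with $h=h_*$ also come from $\zeta_*$, since otherwise they would start on $I$ and coincide with that line. These flow lines define the asserted continuation.

Between the cuts, $q\sim\zeta$ with $|\arg\zeta|\le2h_*+o(1)$, so $\Re q\to\infty$. Above the upper cut, $\zeta\to i\pi$ and
\[
\frac{\dif}{\dif\zeta}(q-2\pi i\tau)=\Big(1-\frac{i\pi}\zeta\Big)q'=-\frac1{\zeta-i\pi}+O(1).
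\]
Hence $\Re q+2\pi\Im\tau=-\log|\zeta-i\pi|+O(1)$, which proves \eqref{eq:proper}. \qed

\subsection{Proof of Lemma 2}
We first construct one backward step. Prescribe $x_+$ and $\eta_+$, and suppose that $\sigma=\eps+|\eta_+|\le c_1d$ for a small constant $c_1$. When $|\eta_+|\le\eps$, this holds if $K$ is large. On the disc of regular widths,
\[
F(x_+,\delta,0)-y_0(x_+)\asymp d^{1/2}\,(\delta-\delta_0(x_+)),
\]
and the equation $F-Y(x_+)=\eta_+$ perturbs this function by $O(\sigma)$. By Rouch\'e's theorem there is a unique regular solution. It satisfies $\xi:=\delta-\delta_0(x)=O(\sigma d^{-1/2})$, where $x$ is the midpoint.

We have $\partial_x^2y_0,\ \partial_xy_1=O(d^{-1/2})$. Taylor expansion about $x$ and \eqref{eq:first} therefore give
\[
\eta_+=\int_{\delta_0}^\delta F_\delta(x,s,0)\,\dif s-\lambda\delta_1F_\delta(x,\delta_0,0)+O(\eps|\xi|+\eps^2d^{-1/2}).
\]
The same formula holds for $\eta_-$ with $G$ in place of $F$. By \eqref{eq:FG}, $G_\delta-e^{-a}F_\delta$ vanishes at $\delta_0$ and is $O(|\xi|d^{1/2})$ on the segment of integration. Hence
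\begin{equation}\label{eq:step1}
\eta_-=e^{-a}\eta_++O(\sigma^2d^{-1/2}).
\end{equation}
The formula for $\eta_+$ also gives $\xi-\lambda\delta_1=O(|\eta_+|d^{-1/2}+\sigma^2d^{-3/2})$. The midpoint rule gives $t(x_+)-t(x_-)=\delta(1/\delta_0-\lambda\delta_1/\delta_0^2)+O(\eps^2d^{-3/2})$. Therefore
\begin{equation}\label{eq:step2}
t(x_+)-t(x_-)=1+O(|\eta_+|d^{-1/2}+\sigma^2d^{-3/2}).
\end{equation}

Now take any $x_N$ in the disc, with the prescribed $\eta_N=O(\eps^{3/2})$. Iterate backward as long as $|\eta_n|\le\eps$ and the accumulated error in $t$ is at most $1/4$. Where $\Re t\ge T/2$, the factors $|e^{-a}|$ in \eqref{eq:step1} are at most $1-c$, and the errors are $O(\eps^{3/2})$. Where $\Re t\le T/2$, the errors are $O(\eps^2)$, and by \eqref{eq:omega} a product of $j$ consecutive factors is at most $Ce^{-c\eps j^2}$. Summation gives $\eta_n=O(\eps^{3/2})$ in both regions. Along the chain, $\sum d^{-1/2}=O(\eps^{-1})$ and $\sum d^{-3/2}=O(\eps^{-3/2})$, so the errors in \eqref{eq:step2} add up to $O(\eps^{1/2})$. The iteration thus runs for all $N$ steps. The map $t(x_N)\mapsto t(x_0)$ is holomorphic and within $O(\eps^{1/2})$ of translation by $-N$. Rouch\'e's theorem gives existence, uniqueness and holomorphic dependence.

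The sum that defines $W_N^\Psi$ is stationary in $x_1,\dots,x_N$. In particular, $\lambda\,\partial_xW_N=-\omega\eta_0$, which is the first part of \eqref{eq:env}. Likewise, for $w\in[0,1]$, the derivative $\partial_wW_N^{w\Psi}$ is the value of $\Psi$ at the end of the corresponding chain. That point is $t+N+O(\eps^{1/2})$, and integration over $w$ gives the second part. \qed

\subsection{Proof of Lemma 3}
Both $\nabla J_N(t)$ and the claimed main term change sign under $t\to-1-t$, so we may assume $\Re t\ge-1/2$. Extend the chain of $W_{N-1}(t+1)$ backward by one step, to a point $t_1$. Let $-t_2$ be the second point of the chain of $W_{N+1}(-t-1)$. By Lemma \ref{lem:chain}, both $t_1$ and $t_2$ equal $t+O(\eps^{3/2})$. Writing $\tilde E$ in the coordinate $t$, let
\[
f(z)=W_N(-z)+\tilde E(z,t+1)+W_{N-1}(t+1).
\]
As $\tilde E$ is invariant under reflection of the cell,
\[
f(t_1)=J_N(t_1),\quad f'(t_1)=J_N'(t_1),\quad f(t_2)=W_{N+1}(-t-1)+W_{N-1}(t+1),\quad f'(t_2)=0 .
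\]
On the segment $[t_1,t_2]$, we have $W_N''(-z)=O(\eps^{3/2}\omega)$ by Cauchy's estimate. Differentiating $\lambda\,\partial_{x_-}\tilde E=-\omega\eta_-$ then gives $f''=\omega(t)(\delta_0^2G_\delta+o(1))$, where $\delta_0^2G_\delta$ is evaluated at $t$ and is bounded away from zero. It follows that
\[
|f(t_1)-f(t_2)|\le C|t_1-t_2|\,|f'(t_1)|\le C\eps^{3/2}\mu .
\]
Also, $|J_N(t_1)-J_N(t)|\le C\eps^{3/2}\mu$. Two applications of \eqref{eq:inc} compare $f(t_2)$ with $J_N(t+1)$ and give the claim. \qed

\subsection{Proof of Lemma 4}
We have $\rho=O(\omega)$ by definition, and $\rho'=O(\eps^{3/2}\omega)$ by \eqref{eq:env}. For $\Re t\ge T-3K$, the weight $|\omega|$ decays geometrically to the right. Integrate $\rho'$ horizontally up to $\Re t=5L/(2\eps)$, after a vertical detour of bounded length if needed. This gives the bound on $\rho$.

Put $t_*=\tau_*/\lambda+\tau_1(\tau_*)$ and $s=t-t_*$, and let $s$ stay bounded. Then
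\[
x-x_*=\lambda\delta_*s+O(\eps^{3/2}),\qquad \omega=e^{-q_*/\lambda}e^{-a_*s}(1+O(\eps^{1/2})).
\]
The cell that defines $\rho(t)$ has $\xi:=\delta-\delta_*=O(\eps^{1/2})$, and its length in $t$ is $1+O(\eps^{1/2})$. Split $Y=Y_{\rm a}+Y_{\rm s}$, where
\[
Y_{\rm a}=y_0(x_*)+\partial_xy_0(x_*)(x-x_*)+\lambda y_1(x_*).
\]
Since $\partial_xy_0$ and $y_1$ are holomorphic in $v$, the remainder $Y_{\rm s}$ equals, up to $O(\eps^2)$, $\lambda^{3/2}$ times a fixed linear combination of $(-s)^{3/2}$ and $(-s)^{1/2}$. Its contribution to $\rho$ is
\begin{equation}\label{eq:cob}
\lambda^{3/2}e^{-q_*/\lambda}\Big[\int_0^1\chi(s+r)\,\dif r+O(\eps^{1/2})\Big],
\end{equation}
where $\chi$ is $e^{-a_*s}$ times such a combination.

The rest of $\rho$ has the form $\omega(x_-)P(x_-,\delta,\lambda)$, with $P$ holomorphic near $(x_*,\delta_*,0)$ and $P_\delta=g(\delta)(F-Y_{\rm a}(x_+))$. As $F_\delta$ vanishes at the turning point, there are constants $f_0,f_1,f_2$ with
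\[
F-Y_{\rm a}(x_+)=f_2\xi^2-f_1(x_--x_*)-f_0\lambda+O(\eps^{3/2})
\]
whenever $\xi=O(\eps^{1/2})$. On the curve \eqref{eq:curve}, $F_\delta=2f_2(\delta_0-\delta_*)+O(v^2)$ has order $v$, so $f_2\ne0$. The identity $F(x,\delta_0,0)=y_0$, at order $v^2$, then gives $f_1\ne0$. The condition $\eta_+=0$ reads
\[
f_2\xi^2=\lambda f_1\delta_*(s-s_0)+O(\eps^{3/2}),\qquad s_0=-f_0/(f_1\delta_*).
\]
For large $K$, the ray $t_*+s_0+[0,\infty)$ lies inside the half-strip removed from $\Omega$. Regularity fixes the branch of $\xi$, independently of $\lambda$. Integrating $P_\delta$ from $\delta_*$, we obtain
\[
P=P(x_-,\delta_*,\lambda)-\tfrac23e^{-a_*}f_2\,\xi^3+O(\eps^2).
\]

The first term is an affine function of $(x_--x_*,\lambda)$ plus $O(\eps^2)$. If this affine function were nonzero, the leading term of $\rho\,e^{q_*/\lambda}$ would be $\lambda^je^{-a_*s}p(s)$, with $j\in\{0,1\}$ and a nonzero polynomial $p$. Such a term is not constant in $s$, which contradicts $\rho'=O(\eps^{3/2}\omega)$. Hence $\rho$ is the sum of \eqref{eq:cob} and
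\[
\lambda^{3/2}e^{-q_*/\lambda}\big[\kappa\,e^{-a_*s}(s_0-s)^{3/2}+O(\eps^{1/2})\big]
\]
for a constant $\kappa\ne0$.

On $\mathcal H$, we have $|\rho|\le C\Lambda_0e^{-c\Re s}$. By dominated convergence, we may insert the local form and extend the path to infinity, at a cost of $o(\Lambda_k)$. By Cauchy's theorem, the integral of $\chi(s+r)e^{2\pi iks}$ is $e^{-2\pi ikr}$ times a constant, so \eqref{eq:cob} contributes nothing after integration over $r$. For the other term, we collapse the path onto the ray $s_0+[0,\infty)$. With $p_k=a_*-2\pi ik$, which has positive real part,
\[
\int e^{-p_ks}(s_0-s)^{3/2}\,\dif s=\pm2i\,\Gamma(5/2)\,p_k^{-5/2}e^{-p_ks_0}\ne0 .
\]
The remaining factor $e^{-q_*/\lambda+2\pi ikt_*}$ is a nonzero constant times $e^{S_k/\lambda}$. At the lower tip, all constants are conjugated. \qed

\subsection{Proof of Lemma 5}
For a holomorphic function $f$, define the local Fourier coefficients
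\begin{equation}\label{eq:coef}
\hat f_k(t)=\int_{t-1/2}^{t+1/2}f(z)e^{2\pi ikz}\,\dif z,\qquad\text{so that}\qquad
\hat f_k'(t)=\nabla f(t-\tfrac12)\,e^{2\pi ik(t-1/2)} .
\end{equation}
Let $h=\Im t$ and $|h|\le h_0-1/2$. Integration around the rectangle $|\Re(z-t)|\le1/2$, $|\Im z|\le h_0$ gives
\[
f'(t)=\frac1{2\pi i}\oint\frac{\pi^2f(z)}{\sin^2\pi(z-t)}\,\dif z .
\]
Above and below $t$, the kernel equals $-4\pi^2\sum_{k\ge1}ke^{\pm2\pi ik(z-t)}$, respectively. On each half of the contour, separate the first $n$ terms and move their integrals to $[t-\frac12,t+\frac12]$. The remaining kernel is periodic and has mean zero on the horizontal sides. Hence, for $n=0,1,2$,
\begin{equation}\label{eq:cauchy}
\begin{split}
\Big|f'(t)+2\pi i\sum_{|k|\le n}k\hat f_k(t)e^{-2\pi ikt}\Big|
&\le C\int_{-h_0}^{h_0}\big|\nabla f(\Re t-\tfrac12+iy)\big|\,e^{-2\pi(n+1)|y-h|}\,\dif y\\
&\quad+Ce^{-2\pi(n+1)(h_0-|h|)}\max_{\text{horizontal sides}}|f'| .
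\end{split}
\end{equation}
For $n=0$, we also allow $f$ to jump across horizontal lines $\Im z=y$ with $|y-h|\ge1/2$. Each such line adds $Ce^{-2\pi|y-h|}$ times the size of the jump to the right side.

\paragraph{Step 1: An Upper Bound}
Where $K+3\le\big||h|-H\big|\le3K$, summing \eqref{eq:inc} and using Lemma \ref{lem:rho} gives
\begin{equation}\label{eq:jump}
J(t)-J_{N_0}(t)=\sum_{n=N_0}^{N_1-1}\big[\rho(n+t)+\rho(n-t)\big]+O(\eps^{1/2}\Lambda_0)=O(\Lambda_0).
\end{equation}
By Cauchy's estimate, the derivatives also differ by $O(\Lambda_0)$ near $|h|=h_\pm$. Let $f=J_{N_0}$ in the two bands $h_-<|h|<h_+$, and $f=J$ elsewhere. Put
\[
w(h)=\Lambda_0e^{-2\pi\left||h|-H\right|}+e^{2\pi|h|-100/\eps},\qquad
M=\sup_{|\Re t|\le2,\ |h|\le L/\eps}\frac{|f'(t)|}{w(h)} .
\]
For $|h|\ge L/\eps-2$, the ratio is bounded by \eqref{eq:omega} and \eqref{eq:env}. For other $t$, apply \eqref{eq:cauchy} with $n=0$ and $h_0=L/\eps-1$. If a jump is within $1/2$ of $t$, first move it one unit away from $t$.

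The jumps and the horizontal sides contribute $O(w(h))$. By Lemma \ref{lem:per}, at height $y$ the difference $\nabla f$ is $O(\eps^{3/2}Mw(y))$ plus a source term. The source is $O(\Lambda_0)$ within distance $2$ of the bands and $O(e^{2\pi|y|-200/\eps})$ elsewhere, so it also contributes $O(w(h))$. Finally, $w(y)e^{-2\pi|y-h|}\le w(h)$, and the range of integration has length $O(1/\eps)$. Thus $M\le C+C\eps^{1/2}M$, and $M\le C$. In particular,
\begin{equation}\label{eq:upper}
|f'(t)|\le C\Lambda_0e^{-2\pi\left||h|-H\right|}\qquad\text{for }|h|\le H+\log(1/\eps),
\end{equation}
since the second term of $w$ is negligible in this range.

\paragraph{Step 2: Crossing the Turning Points}
Let $k\in\{1,2\}$. For $h_+\le h\le H+\log(1/\eps)-1$, Lemma \ref{lem:per} and \eqref{eq:upper} give $J'=O(\Lambda_0)$ and $\nabla J=O(\eps^{3/2}\Lambda_0)$. Constants do not contribute to $\hat J_k$, so $\hat J_k(ih)=O(\Lambda_0e^{-2\pi kh})$. At the top of this range, that is $o(\Lambda_k)$. Integrating \eqref{eq:coef} downward gives $\hat J_k(ih_+)=o(\Lambda_k)$.

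Next, let $\Delta=J-J_{N_0}$. Applying \eqref{eq:coef} to $J_{N_0}$ gives
\[
\hat J_k(ih_-)-\hat J_k(ih_+)=\hat\Delta_k(ih_-)-\hat\Delta_k(ih_+)-\int_{-1/2+ih_-}^{-1/2+ih_+}\nabla J_{N_0}(z)\,e^{2\pi ikz}\,\dif z .
\]
Insert \eqref{eq:jump} and Lemma \ref{lem:per}. The terms $\rho(n+z)$ form the horizontal sides of $\mathcal H$, and $\rho(N_0+z)$ forms its vertical side. The terms $\rho(n-z)$ and $\rho(N_0-1-z)$ form $\bar{\mathcal H}$ in the same way, with $e^{-2\pi ikt}$ in place of $e^{2\pi ikt}$. The errors are $O(\eps^{1/2}\Lambda_k)$. By Lemma \ref{lem:rho},
\begin{equation}\label{eq:top}
\hat J_k(ih_-)=\lambda^{3/2}\big(C_ke^{S_k/\lambda}+\bar C_ke^{\bar S_k/\lambda}\big)+o(\Lambda_k).
\end{equation}

\paragraph{Step 3: Returning to the Real Axis}
Put $\alpha_0=\hat J_0(0)$ and $\alpha_1=\hat J_1(0)$, and let $\alpha_2$ be the main term of \eqref{eq:top} for $k=2$. Since $J$ is even, $\hat J_{-k}(0)=\hat J_k(0)$. For $|h|\le h_-$, Lemma \ref{lem:per} and \eqref{eq:upper} give $\nabla J=O(\eps^{3/2}\Lambda_1e^{2\pi|h|})$. Then \eqref{eq:coef} gives $\alpha_1=\hat J_1(ih_-)+O(\eps^{1/2}\Lambda_1)$, as required.

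The second harmonic needs a bound that improves when $\alpha_1$ is small. Put
\[
w_2(h)=|\alpha_1|e^{2\pi|h|}+\Lambda_2e^{4\pi|h|},\qquad M_2=1+\sup_{|\Re t|\le2,\ |h|\le h_-+1}\frac{|J'(t)|}{w_2(h)} .
\]
For $|h|\ge h_--1$, the ratio is bounded by Step 1. For $|h|\le h_-$, Lemma \ref{lem:per} gives $\nabla J=O(\eps^{3/2}M_2w_2(h))$. Since $w_2(y)e^{2\pi(|h|-|y|)}\le w_2(h)$ for $|y|\le|h|$, integrating \eqref{eq:coef} from $0$ to $t$ gives
\[
\big|\hat J_{\pm1}(t)e^{\mp2\pi it}\big|\le(1+C\eps^{1/2}M_2)\,w_2(h).
\]
Apply \eqref{eq:cauchy} with $n=1$ and $h_0=h_-$, and use $w_2(y)e^{-4\pi|y-h|}\le w_2(h)$. This yields $M_2\le C+C\eps^{1/2}M_2$, so $\nabla J=O(\eps^{3/2}w_2)$.

By \eqref{eq:coef} and \eqref{eq:top}, it follows that $\hat J_2(0)=\alpha_2+o(|\alpha_1|+\Lambda_2)$. For $|h|\le1$ and $|k|\le2$, we also have $\hat J_k(t)=\hat J_k(0)+o(|\alpha_1|+\Lambda_2)$. Finally, the right side of \eqref{eq:cauchy} with $n=2$ is $O(\eps^{3/2}(|\alpha_1|+\Lambda_2)+\Lambda_3)$ for such $h$. Therefore
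\[
J'(t)=-4\pi\alpha_1\sin2\pi t-8\pi\alpha_2\sin4\pi t+o(|\alpha_1|+\Lambda_2),
\]
and integration completes the proof. \qed

\subsection{Proof of Lemma 6}
Here $\lambda$ is real. Write $V_\lambda(u)=V^+(u)+V^+(-u)$, where $V^+(u)$ is the least total contribution of a partition of $(u,\infty)$. Consider an optimal such partition, or a $\lambda$-optimal quantizer of the whole line. By (F-II), applied also to conditional laws, its cells are intervals, with finitely many between any two boundaries. Let $X$ be the value of $x$ at $\tau=5L/2$.

\paragraph{The Widths Are Bounded}
Split a cell into a left and a right part, with masses $m_1,m_2$ and centroids at distance $\ell$ in the variable $r$. Let $p=\min\{m_1,m_2\}/(m_1+m_2)$. The cost changes by a positive multiple of $\mathsf h(p)-p(1-p)\ell^2$, where the binary entropy $\mathsf h$ satisfies
\[
p(1-p)\le\mathsf h(p)\le p(1-\log p).
\]
The first inequality shows that two adjacent cells have total width at least $1$, since otherwise merging them would lower the cost.

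Now take a possibly unbounded cell with $x_-\le X+1$ and $x_+\ge|x_-|$. Measure $r$ from $\max\{x_-,0\}$, and normalize the weight to $1$ at that point. If the cell extends beyond $r=2M$, split it at $r=M$. The weight is at most $1$ and decreases for $r>0$. So the left centroid is at most $M/2$, the right centroid is at least $M+m_2/2$, and $m_1\le2M+m_2$. For small $\lambda$, both masses are at least $e^{-CM}$. Hence $\ell\ge(M+m_2)/2$ and $-\log p\le C(M+m_2)$. For a large constant $M$, the split lowers the cost, which is impossible. Using reflection for the whole line, we conclude that all cells meeting $[-C\eps,X+1]$ have bounded width.

\paragraph{The Widths Are Close to $\delta_0$}
Let $U(x,\delta)$ be the cost per unit mass, $E/(\omega(x_-)m)$, at $\lambda=0$. Moving the right endpoint gives $\partial_\delta(mU)=e^{-x\delta}F$, and translating the cell gives $xmU=G-e^{-x\delta}F$. With \eqref{eq:FG}, these identities yield
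\[
\partial_\delta U=\frac{\delta e^{-x\delta}}{m^2}\Big(\frac{2q(x\delta/2)}{x^2}-1\Big).
\]
Thus $U(x,\cdot)$ decreases up to $\delta_0(x)$ and increases afterward, also at $x=0$.

Take a cell with $-C\eps\le x_-\le X$, together with its successors up to the first boundary beyond $r=M$, for any fixed large $M$. There are $O(M)$ of them. Their total cost, divided by $\omega(x_-)$, is $\sum_jm_jU(x_-,\delta^{(j)})+o(1)$, where $\delta^{(j)}$ are their widths and $m_j$ their masses under $e^{-x_-r}$. We may replace them by equal cells of width $\delta_0+O(1/M)$. This costs $U(x_-,\delta_0)+O(M^{-2})$ per unit mass, and the total mass is $O(M)$. By optimality, the first cell satisfies
\[
m\,\big[U(x_-,\delta)-U(x_-,\delta_0)\big]\le C/M+o(1).
\]
As $M$ is arbitrary, either $\delta=\delta_0+o(1)$ or $\delta=o(1)$, uniformly over these cells. In the second case $F\to\infty$. Stationarity forces $G\to\infty$ for the next cell, whose width must then also tend to zero. This contradicts the bound on adjacent cells. Hence $\delta=\delta_0+o(1)$.

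This proves the claim about the central cell. It also proves the continuity of $V^+$, since a small change in $u$ can be absorbed by the first cell of an optimal partition at uniformly small cost.

\paragraph{Comparison with $W_{N_1}$}
Up to $X$, the optimal half-line partition is therefore a chain with $\eta_n=o(1)$. Where $\tau\ge L/2$, \eqref{eq:step1} gives $|\eta_n|\le(1-c)|\eta_{n+1}|+C\eps^2$. So $\eta_n=O(\eps^2)$ for $L/2\le\tau\le2L$. Its first $N_1$ cells are then the chain of Lemma \ref{lem:chain} for $\Psi(x)=\lambda^{-1}\eta_{N_1}\int_x^\infty\omega$. By \eqref{eq:env} and \eqref{eq:omega}, the sum of their values of $\tilde E$ is $W_{N_1}+O(e^{-100/\eps})$. The contribution of the remaining cells to $\mathcal L_\lambda$ lies between zero and that of their union as a single cell. It is thus $O(e^{-100/\eps})$ as well.

We add the two half-lines and restore the integrals removed in \eqref{eq:cell} and in the definition of $\tilde E$. Their integrands are even. Up to $O(e^{-100/\eps})$, they sum to
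\[
v_0(\lambda)=\sqrt{\frac\lambda{2\pi}}\int_{-X_1}^{X_1}\omega\Big[Y+\frac{x^2}{2\lambda}-\frac12\log\frac\lambda{2\pi}\Big]\dif x,
\]
where $X_1$ is the value of $x$ at $\tau=L$. This function is bounded and holomorphic on the window. \qed

\section{Proof of Theorem 2}\label{sec:proof2}
Let $u$ be the distance from the origin to the nearest boundary of a $\lambda$-optimal quantizer $\Q$. Then $u$ minimizes $V_\lambda$, and $t=u/\sqrt{6\lambda}=\theta(\Q)+o(1)$ by Theorem \ref{th:main}. In part ($i$), the first harmonic dominates \eqref{eq:main}, so $\cos2\pi t\to-\operatorname{sign}A_1$. This proves ($i$).

Let $\nu_1<\nu_2<\cdots$ be the positive zeros of $\cos(\nu\Im S_1+\arg\kappa_1)$, and put $\beta_j=\cos(\nu_j\Im S_2+\arg\kappa_2)$. The phase of $\beta_j$ advances by $\pi\Im S_2/\Im S_1$ at each step. By Lemma \ref{lem:geo}, this is not a multiple of $\pi$. The averages of $\beta_j$ and $\beta_j^2$ therefore tend to $0$ and $1/2$. So each of $\beta_j\ge c$ and $\beta_j\le-c$ holds infinitely often, for some $c>0$.

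Take $\eps=1/\nu_j$, and let $1/\lambda$ range over $[\nu_j-\frac12,\nu_j+\frac12]$. We use the coefficients $A_k$ given by Lemma \ref{lem:four} for this window. Then $A_1$ is continuous and has opposite signs at the two ends. Unless $1/\lambda=\nu_j+o(1)$, the first harmonic dominates.

\paragraph{Part ($ii$)}
Let $\beta_j\ge c$, and choose $\lambda$ with $A_1=0$. Then $A_2\ge c\lambda^3e^{\Re S_2/\lambda}$, and \eqref{eq:main} forces $\cos4\pi t\to-1$. Hence $\theta(\Q)\to1/4$. If $R$ is the rate of a $\lambda$-optimal quantizer, every solution of \eqref{eq:con} at rate $R$ is also $\lambda$-optimal, and so is asymmetric. These rates tend to infinity, because the distortion tends to zero.

\paragraph{Part ($iii$)}
Let $\beta_j\le-c$. Near $\nu_j$, we then have $A_2\le-c\lambda^3e^{\Re S_2/\lambda}$. With $z=\cos2\pi t$, the function $A_1z+A_2(2z^2-1)$ exceeds its minimum on $[-1,1]$ by at least $(|A_1|+2|A_2|)(1-|z|)$. Thus, throughout the range of $\lambda$, every global minimizer of $V_\lambda$ with $|t|\le1$ has $\cos2\pi t=\pm1+o(1)$.

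Consider the minima of $V_\lambda(u)$ over the two fixed ranges $u/\sqrt{6\eps}\in[0,\frac14]$ and $u/\sqrt{6\eps}\in[\frac14,\frac34]$. Both are attained, by Lemma \ref{lem:real}, and the smaller is the optimal value of \eqref{eq:reg}. They are concave, hence continuous, in $\lambda$, and their order differs at the two ends of the range. So they coincide at some $\lambda_*$, necessarily with $1/\lambda_*=\nu_j+o(1)$. At $\lambda_*$, optimal quantizers of both types $\cos2\pi t=\pm1+o(1)$ exist.

It remains to separate their rates. Let $\Q$ be $\lambda_*$-optimal, with $u$ and $t$ as above. By Lemma \ref{lem:real}, the function $\lambda\mapsto\mathcal L_\lambda(\Q)-\hat V_\lambda(u)$ is at least $-Ce^{-100/\eps}$ for real $\lambda$, and at most $Ce^{-100/\eps}$ at $\lambda_*$. Its second derivative is $O(\eps^{-4})$, since $\hat V_\lambda(u)$ is bounded and holomorphic on the window. Evaluating it at $\lambda_*\pm e^{-50/\eps}$ gives
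\[
\mathsf R_\Q=\partial_\lambda\hat V_\lambda(u)\big|_{\lambda_*}+O(\eps^{-4}e^{-50/\eps}).
\]
On the complex window, $t(\sqrt\lambda\,u)=t+O(\eps)$. Lemma \ref{lem:four} therefore gives
\[
\hat V_\lambda(u)=A_0(\lambda)+\frac{\eps^3}2\big(\kappa_1e^{S_1/\lambda}+\bar\kappa_1e^{\bar S_1/\lambda}\big)\cos2\pi t+o\big(\eps^3e^{\Re S_1/\eps}\big),
\]
with $A_0$ holomorphic and independent of $u$. Cauchy's estimate allows us to differentiate this expansion in $1/\lambda$. Since $\kappa_1e^{S_1\nu_j}$ is purely imaginary, we obtain
\[
\mathsf R_\Q=R_0+r\,(\cos2\pi t+o(1)),\qquad R_0=\partial_\lambda A_0(\lambda_*),\qquad |r|=|\kappa_1|\,\Im S_1\;\eps\,e^{\Re S_1/\eps}>0 .
\]
So all $\lambda_*$-optimal rates have the form $R_0\pm|r|(1+o(1))$, and both signs occur.

Let $|R-R_0|<|r|/2$. The convex envelope of $D$ at $R$ equals $\min_\Q\mathcal L_{\lambda_*}(\Q)-\lambda_*R$, because this supporting line touches $D$ on both sides of $R$. If $D(R)$ had this value, a solution of \eqref{eq:con}, which exists by (F-I), would be $\lambda_*$-optimal with rate exactly $R$. We have excluded this, so $D(R)$ is strictly larger. Every solution of \eqref{eq:reg}, for any regularizer, lies on the convex envelope, and hence none has rate $R$. Finally, $R_0\to\infty$ as in part ($ii$). \qed

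\end{document}
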